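# The Amortized Price of a Hessian under Partial Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy Newton methods rest on the premise that a Hessian costs $d$ gradients in dimension $d$. We determine its amortized cost for partially separable functions with a globally $L$-Lipschitz Hessian, when only the gradient of the whole sum is available. The task is to maintain the Hessian to accuracy $L\delta$ along a path with steps of length $\delta$. We allow randomization and a start-up cost polynomial in $d$, and ignore logarithmic factors. If every term depends on at most $r$ variables, for a fixed $r\ge3$, the optimal cost is $d^{1/3}$ gradients per step. If every term depends on two blocks of $b$ variables, it is $b$, for any number of blocks. We prove the upper and lower bounds in both cases. Consequently, after the start-up, an $\varepsilon$-stationary point can be found with $\tilde O(d^{1/9}\varepsilon^{-3/2})$ and $\tilde O(b^{1/3}\varepsilon^{-3/2})$ gradients, respectively. For Hessians with a triangle-free sparsity pattern, the total cost including the start-up is $\tilde O(d+\varepsilon^{-3/2})$. All bounds count oracle calls, not arithmetic operations.

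## 1. Introduction

**Motivation.** Let $f:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz Hessian and satisfy $f(0)-\inf f\le\Delta$. Cubic Newton finds a point with $\|\nabla f\|\le\varepsilon$ in $O(N)$ steps [1], where
$$N:=\sqrt L\,\Delta\,\varepsilon^{-3/2}\ge1 .$$
Suppose that one Hessian costs $m$ gradients. Doikov, Chayti and Jaggi [2] showed that reusing Hessians lowers the total cost from $O(mN)$ to $O(m+\sqrt m\,N)$. They also asked how the update schedule should change when the Hessian has structure, such as sparsity.

The immediate answer is that sparsity reduces $m$. This answer can miss a polynomial factor. Suppose the sparsity pattern is the complete bipartite graph with $d/2$ vertices on each side. A single Hessian then costs of order $d$ gradients. Yet we show that keeping it accurate along any path costs only polylogarithmically many gradients per step. Now add *one* variable that interacts with all the others. The cost of a single Hessian hardly changes, but the optimal cost per step jumps to $d^{1/3}$.

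The reason is a rigidity property. For a partially separable function, the Lipschitz condition forces the third derivative to stay close to a *constant* tensor, in a seminorm whose unit ball is cheap to learn. We compute this tensor once and never update it.

| Problem class | Number of gradients | Reference |
|---|---|---|
| General | $O(m+m^{1/2}N)$ | [2] |
| General | $O(m+m^{1/3}N)$ | [4]; [3] with logarithms |
| Terms with $r$ variables | $\tilde O(d^5+r\,d^{1/9}N)$ | Theorem 5.2 |
| Terms with two blocks of size $b$ | $\tilde O(d^5+b^{1/3}N)$ | Theorem 5.2 |
| Terms with two blocks of size $b$ | $\tilde O(mb+b^{1/2}N)$ | Theorem 5.2 |

*Table 1. The cost of finding an $\varepsilon$-stationary point.*

**Related Work.** Adil et al. [3] and Chen et al. [4] improved the factor $m^{1/2}$ to $m^{1/3}$. Wu et al. [5] proved that $d^{1/3}$ is optimal for general functions. Classical finite-difference schemes reduce $m$ for sparse Hessians [6, 7]. Combining them with [4] gives the best previous bound that we know for our classes, and it remains $d^{1/3}N$ for the two patterns above.

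Partial separability is due to Griewank and Toint [8]. Their partitioned updates use the gradient of each term, which our oracle does not provide. Lazy higher-order tensors appear in [9], under a Lipschitz condition on the tensor being reused. We make no such assumption on the third derivative.

We borrow several tools:

- symmetrization combined with Markov's polynomial inequality [10, 11], and Littlewood's argument for bilinear forms [12];
- the classical principle that pure derivatives control mixed ones up to a logarithm;
- randomized low-rank approximation [13] and binary-tree updates [14].

Algorithm 2 is a restarted form of the method in [4], which builds on [15, 16]. We claim no novelty for that step.

**Contributions.**

- We prove the rigidity of third derivatives under partial separability (Theorem 2.1).
- We use it to build a method that tracks the Hessian along a path (Theorem 3.2).
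- We prove matching lower bounds on the cost per step, for all randomized trackers (Theorem 4.1).
- We derive the rates in Table 1. The factor $b^{1/3}$ is optimal up to logarithms when $N\ge d^5$ and $b\ge C\log(2+N)$. We do not prove that $d^{1/9}$ is optimal for finding stationary points.

**Notation.** We use the standard Euclidean norm, the induced operator norms, and the Frobenius norm $\|\cdot\|_F$. Letters $c,C$ denote absolute constants. The symbol $\tilde O$ hides powers of $\log(2dN)$, or of $\log(2dK)$ for a path with $K$ steps.

We split $x\in\mathbb R^d$ into $n$ blocks $x_i\in\mathbb R^b$. For a matrix $A$, we write $A_i$ for a block row and $A_{ij}$ for a block. We study two classes:

- $\mathcal P_b$ consists of sums of functions of at most two blocks.
- $\mathcal S_r$ consists of sums of functions of at most $r\le d$ coordinates. For this class we take $b=1$ and $n=d$.

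Equivalently, all mixed differences in three distinct blocks, or in $r+1$ distinct coordinates, vanish. Both classes are therefore closed under differentiation and convolution. If the Hessian's sparsity graph has no clique of size $r+1$, then $f\in\mathcal S_r$. If its block sparsity graph has no triangle, then $f\in\mathcal P_b$. Both classes also contain functions with dense Hessians.

The algorithms know $L$, $\Delta$, and either $r$ or the partition into blocks. A product $\nabla^2f(x)v$ costs two gradients at any prescribed accuracy, because $(\nabla f(x+tv)-\nabla f(x))/t$ has error at most $Lt\|v\|^2/2$. We denote by $m\in[b,d+1]$ a number of gradients that suffices to compute one Hessian at any prescribed accuracy.

## 2. Lazy Third Derivatives

For a symmetric matrix $A$, define the seminorm
$$\|A\|_{\#}:=\max_Z\ \langle A,Z\rangle .$$
The maximum is over symmetric $Z$ with zero diagonal blocks for which there exist $\Sigma_i\succeq0$ with
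$$Z_{ij}Z_{ij}^\top\preceq\Sigma_i\quad(j\ne i),\qquad \sum_i\operatorname{tr}\Sigma_i\le1. \tag{1}$$
Such a matrix has $\|Z\|_F^2\le n$, so
$$\|A\|_{\#}\le\sqrt n\,\|A\|_F\le d\,\|A\|. \tag{2}$$
For $b=1$, the seminorm is a weighted entrywise $\ell_1$ norm:
$$\|A\|_{\#}=\max_{\rho\ge0,\ \|\rho\|\le1}\ \sum_{i\ne j}|A_{ij}|\min\{\rho_i,\rho_j\}. \tag{3}$$

> **Theorem 2.1.** Let $g$ be smooth, with $\|D^3g\|\le1$ and $\|D^4g\|\le\Lambda$ on $\mathbb R^d$, where $\Lambda\ge2d$. For $\|x\|\le\Lambda$ and every $h$,
> $$\big\|D^3g(x)[h]-D^3g(0)[h]\big\|_{\#}\le C\|h\|\log\Lambda\cdot\begin{cases}\sqrt b,& g\in\mathcal P_b,\\ r^{8/3}d^{1/3},& g\in\mathcal S_r.\end{cases}$$

The fourth derivative enters only through a logarithm. We can therefore apply the theorem to a slight smoothing of $f$, with no additional assumption.

**Example 2.2.** The constant tensor must be subtracted. Let $g(x)=\frac16\sum_{i\ne j}P_{ij}x_i^2x_j$, where $P_{ij}=P_{ji}=\pm d^{-1/2}$. Then $g\in\mathcal P_1$ and $\|D^3g\|\le1$. However, for $h=d^{-1/2}(1,\dots,1)$, formula (3) gives $\|D^3g[h]\|_{\#}\ge c\sqrt d$.

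## 3. Tracking the Hessian

After rescaling, we may assume $L=\delta=1$.

**The tracking problem.** Points $z_0=0,z_1,\dots,z_K$ with $\|z_k-z_{k-1}\|\le1$ arrive one at a time, and may depend on earlier outputs. On receiving $z_k$, the algorithm must output a symmetric matrix $H_k$ with
$$\|H_k-\nabla^2f(z_k)\|\le1 .$$
It may query the oracle anywhere. It succeeds if all outputs meet this bound.

Recomputing the Hessian at each step costs $O(mK)$. We will instead recover *differences* of Hessians. Put $\ell:=\lceil\log_2(8dK)\rceil$.

**Lemma 3.1.** *Let $A$ be an unknown symmetric matrix, whose products with vectors are available at any prescribed accuracy. Suppose that $\|A\|_{\#}\le B$ for a known $B\ge1$, and that $\|A\|_F\le2^{O(\ell)}$. For $Cb\ell\le q\le2^{O(\ell)}$, a randomized procedure uses $O(q\ell)$ products and returns a symmetric $\hat A$ with*
$$\|A-\hat A\|\le C\ell\sqrt b\,B/q$$
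*with probability at least $1-1/(20K)$.*

The start-up phase computes a linear map $T$ from vectors to symmetric matrices such that
$$\big\|\nabla^2f(y)-\nabla^2f(x)-T[y-x]\big\|_{\#}\le C\ell\kappa\,(1+\|y-x\|)\qquad\text{for }\|x\|,\|y\|\le K. \tag{4}$$
Appendix B gives three variants.

| Variant | Class | Start-up cost $S$ | $\kappa$ | $\gamma:=\sqrt b\,\kappa$ |
|---|---|---|---|---|
| (a) | $\mathcal S_r$ | $d^5$ | $r^{8/3}d^{1/3}$ | $r^{8/3}d^{1/3}$ |
| (b) | $\mathcal P_b$ | $d^5$ | $\sqrt b$ | $b$ |
| (c) | $\mathcal P_b$ | $mb$ | $b$ | $b^{3/2}$ |

Let $\pi(k)$ be the integer obtained by setting the lowest nonzero binary digit of $k$ to zero.

**Algorithm 1. Tracking with a Lazy Third Derivative**

1. Compute $T$. Compute $H_0\approx\nabla^2f(0)$ with error at most $1/(2\ell)$.
2. For $k=1,\dots,K$:
   - Set $h=z_k-z_{\pi(k)}$.
   - Apply Lemma 3.1 to $A=\nabla^2f(z_k)-\nabla^2f(z_{\pi(k)})-T[h]$, with $q=\lceil C\ell^2\gamma\,(k-\pi(k))\rceil$.
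   - Output $H_k=H_{\pi(k)}+T[h]+\hat A$.

> **Theorem 3.2.** In each of the three variants, Algorithm 1 succeeds with probability at least $0.9$ and uses $O(\ell S+\ell^5\gamma K)$ gradients.

## 4. Lower Bounds

In this section the oracle is stronger. One query returns the value, the gradient, and an exact Hessian-vector product.

> **Theorem 4.1.** Suppose that a randomized tracker makes at most $Q$ queries and succeeds with probability greater than $1/2$ on every function of the stated class with a $1$-Lipschitz Hessian.
>
> 1. For $\mathcal S_3$, with $d\ge3$ and $K\ge Cd^{2/3}$, we have $Q\ge c\,d^{1/3}K$. This holds even when the sparsity graph is known to be a complete bipartite graph plus one vertex joined to both sides.
> 2. For $\mathcal P_b$, with $K\ge C$, we have $Q\ge c\,bK$.

The hard function for the first claim uses one coordinate to switch between independent random rotations, which couple two groups of variables. Each variable must be truncated separately. As a result, one switch occupies a distance of order $d^{2/3}$, while identifying the new rotation takes of order $d$ queries.

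Every function belongs to $\mathcal P_d$, so the second claim also covers general functions.

**Corollary 4.2.** *For $K\ge Cd^5$, the optimal number of gradients per step is*
$$\tilde\Theta(b)\ \text{ on }\mathcal P_b,\qquad \tilde\Theta(d^{1/3})\ \text{ on }\mathcal S_r\text{ for every fixed }r\ge3,\qquad \Theta(d)\ \text{ in general}.$$

## 5. Global Convergence Rates

We rescale so that $L=\varepsilon=1$. Then $f(0)-\inf f\le N$.

**Algorithm 2. One Round with an Inexact Hessian**

*Input:* a point $x_0$, a symmetric matrix $H$, and $\sigma\ge1$.

1. Set $J=\lceil2\sqrt\sigma\rceil$, $\mathcal B=\{s:\|s\|\le1/J\}$ and $v_0=0$.
2. For $k=1,\dots,J$:
   - Let $s_k$ minimize the following function over $s\in\mathcal B$:
   $$\langle\nabla f(x_{k-1}+\tfrac12v_{k-1}),s\rangle+\tfrac14\langle H(s-v_{k-1}),s-v_{k-1}\rangle+\tfrac\sigma2\|s-v_{k-1}\|^2 .$$
   - Set $y_k=x_{k-1}+\frac12s_k$ and $x_k=x_{k-1}+s_k$.
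   - Let $v_k$ be the projection of $v_{k-1}-\nabla f(y_k)/\sigma$ onto $\mathcal B$.
3. Return $x_J$ and $\bar y=\frac1J\sum_ky_k$.

**Lemma 5.1.** *Suppose that $\|H-\nabla^2f\|\le2\sigma$ on the unit ball around $x_0$. Then $\|x_J-x_0\|\le1$, and either $\|\nabla f(\bar y)\|\le1$ or $f(x_J)\le f(x_0)-1/3$.*

We repeat these rounds until $\|\nabla f(\bar y)\|\le1$. Once every $\sigma$ rounds, Algorithm 1 supplies a new matrix $H$.

> **Theorem 5.2.** Let $f$ have a globally $L$-Lipschitz Hessian and satisfy $f(0)-\inf f\le\Delta$. With probability at least $0.9$, this method finds a point with $\|\nabla f\|\le\varepsilon$. Its number of gradients is
> $$\tilde O\big(d^5+r^{8/9}d^{1/9}N\big)\quad\text{for }f\in\mathcal S_r,$$
> $$\tilde O\big(\min\{d^5+b^{1/3}N,\ \ mb+b^{1/2}N\}\big)\quad\text{for }f\in\mathcal P_b .$$

**Corollary 5.3.** *For pairwise interactions between blocks of constant size, $\tilde O(m+N)$ gradients suffice. This includes all triangle-free sparsity patterns.*

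Up to logarithms, this is the cost of one Hessian plus one gradient for each iteration in the bound for Cubic Newton.

Theorem 3.1 of [5], with a Hessian budget of one, gives the following lower bound. In dimension $b\ge C\log(2+N)$, and for $N\ge C$, every randomized method with success probability $2/3$ needs $c\min\{b^{1/3}N,N^{3/2}\}$ value and gradient queries. A function of one block belongs to $\mathcal P_b$, so we obtain:

**Corollary 5.4.** *For $N\ge d^5$ and $b\ge C\log(2+N)$, the gradient complexity of finding a stationary point in $\mathcal P_b$ is $\tilde\Theta(b^{1/3}N)$.*

## 6. Discussion

**Conclusions.** The cost of an isolated Hessian does not determine the cost of a second-order method. Along a long path, the dimension exponent of the price per step is $0$ for interactions between two variables, $1/3$ for any fixed larger number of variables, and $1$ without structure.

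There are two limitations. First, the recovery procedure solves semidefinite programs, so it saves oracle calls at the expense of more arithmetic. Second, we use the same global Lipschitz assumption as [2], but invoke it far from the path. A Lipschitz bound on a level set alone would not support our proof.

**Directions for Future Work.** Theorem 4.1 concerns Hessian tracking. A method might find stationary points in $\mathcal S_3$ faster than $d^{1/9}N$ without tracking the Hessian. It would also be useful to reduce the $d^5$ start-up cost, which we have not optimized.

# Supplementary Material

## A. Proofs for Section 2

For a function of one variable, put
$$U_\lambda\varphi=\frac{\varphi(\lambda)-\varphi(-\lambda)}{2\lambda},\qquad V_\lambda\varphi=\frac{\varphi(\lambda)-2\varphi(0)+\varphi(-\lambda)}{\lambda^2}.$$
Both $U_{2\lambda}-U_\lambda$ and $V_{2\lambda}-V_\lambda$ vanish on quadratics. Taylor's formula with integral remainder gives
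$$|(U_{2\lambda}-U_\lambda)\varphi|\le C\lambda\int_{-2\lambda}^{2\lambda}|\varphi'''|,\qquad |(V_{2\lambda}-V_\lambda)\varphi|\le C\int_{-2\lambda}^{2\lambda}|\varphi'''|. \tag{5}$$
A superscript will indicate the variable on which an operator acts.

We will double $\lambda$ from $\lambda_0=\Lambda^{-4}$ to the first value $\lambda_1\ge\Lambda^4$, which takes $O(\log\Lambda)$ steps. At scale $\lambda_0$, a third difference approximates the third derivative. At scale $\lambda_1$, it hardly depends on the base point.

### A.1 Pairs of Blocks

Let $g\in\mathcal P_b$ and $i\ne j$. Denote by $\Theta_{ij}(\xi,\zeta)[a,a',w]$ the third derivative of $g$ in directions $a,a'$ of block $i$ and $w$ of block $j$. It depends only on the values $\xi,\zeta$ of these two blocks.

Define $\mathcal T(x,y)[h]=Q+Q^\top$, where $Q_{ii}=0$ and
$$\langle a,Q_{ij}w\rangle=\Theta_{ij}(x_i,y_j)[h_i,a,w].$$
The matrices $\mathcal T(x,x)[h]$ and $D^3g(x)[h]$ agree off the diagonal blocks. The next lemma therefore implies the first case of Theorem 2.1.

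**Lemma A.1.** *Under the assumptions of Theorem 2.1, for $\|x\|,\|y\|\le\Lambda$,*
$$\|\mathcal T(x,y)[h]-\mathcal T(0,0)[h]\|_{\#}\le C\sqrt b\,\|h\|\log\Lambda .$$

*Proof.* **Step 1: pure derivatives.** Fix block $i$ at $\xi$, and fix a direction $a$ in that block. Then $D^3g[a,a,a]$ is a sum of functions of the individual blocks $j\ne i$. Let $\omega_{ij}(\xi,a)$ be the oscillation (supremum minus infimum) of the $j$th summand. The blocks vary independently, so the oscillations add:
$$\sum_{j\ne i}\omega_{ij}(\xi,a)\le2\|a\|^3. \tag{6}$$

**Step 2: mixed derivatives.** Let $\varphi(s,t)$ be the value of $g$ when block $i$ is $x_i+sa$, block $j$ is $y_j+tw$, and all other blocks are zero. Put $D_\lambda=V^s_\lambda U^t_\lambda\varphi$. Then
$$D_{2\lambda}-D_\lambda=(V^s_{2\lambda}-V^s_\lambda)U^t_{2\lambda}\varphi+(U^t_{2\lambda}-U^t_\lambda)V^s_\lambda\varphi .$$
We have $|U^t_{2\lambda}\varphi_{sss}|\le\omega_{ij}/(4\lambda)$ and $|V^s_\lambda\varphi_{ttt}|\le2\omega_{ji}/\lambda^2$. Hence (5) gives
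$$|D_{2\lambda}-D_\lambda|\le\frac C\lambda\int_{-2\lambda}^{2\lambda}\big(\omega_{ij}(x_i+sa,a)+\omega_{ji}(y_j+sw,w)\big)\,ds. \tag{7}$$

The number $D_\lambda$ is an average of $\varphi_{sst}$ over $[-\lambda,\lambda]^2$. Thus
$$|D_{\lambda_0}-\varphi_{sst}(0,0)|\le\lambda_0\Lambda(\|a\|+\|w\|)^4 .$$
Moving the base point by a vector $v$ changes $V^s_\lambda\varphi$ by at most $\|v\|\|a\|^2$. It therefore changes $D_{\lambda_1}$ by at most $\|v\|\|a\|^2/\lambda_1$.

Put $\Theta'_{ij}=\Theta_{ij}(x_i,y_j)-\Theta_{ij}(0,0)$. Summing (7) over all scales at both base points, we get
$$|\Theta'_{ij}[a,a,w]|\le\alpha_{ij}(a)+\beta_{ji}(w)+C\Lambda^{-3}(1+\|a\|+\|w\|)^4. \tag{8}$$
Here $\alpha_{ij}$ and $\beta_{ji}$ collect the integrals of $\omega_{ij}$ and $\omega_{ji}$. By (6), for all $a$ and $w$,
$$\sum_{j\ne i}\alpha_{ij}(a)\le C\|a\|^3\log\Lambda,\qquad\sum_{i\ne j}\beta_{ji}(w)\le C\|w\|^3\log\Lambda. \tag{9}$$

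**Step 3: testing against $Z$.** Assume $\|h\|=1$ and let $Z,\Sigma_i$ satisfy (1). By approximation, we may assume $\Sigma_i\succ0$. Since $Z$ is symmetric, both $\Sigma_i^{-1/2}Z_{ij}$ and $Z_{ij}\Sigma_j^{-1/2}$ are contractions. The three-lines theorem, applied to $\zeta\mapsto\Sigma_i^{-\zeta/2}Z_{ij}\Sigma_j^{-(1-\zeta)/2}$ at $\zeta=1/3$, shows that
$$R_{ij}=\Sigma_i^{-1/6}Z_{ij}\Sigma_j^{-1/3}$$
is a contraction as well.

For each ordered pair $(i,j)$, we can therefore choose standard Gaussian vectors $\xi,\xi'\in\mathbb R^b$ with $\mathbb E\,\xi\xi'^\top=R_{ij}$. Set
$$\tau_i=(\|h_i\|^2+\operatorname{tr}\Sigma_i)^{1/3},\qquad u_i=\tau_i^{-1/2}h_i,$$
$$a_i=b^{-1/3}\tau_i^{1/2}\Sigma_i^{1/6}\xi,\qquad w_j=b^{-1/6}\Sigma_j^{1/3}\xi' .$$
The coupling depends on the pair. However, the law of $a_i$ depends only on $i$, and the law of $w_j$ only on $j$.

We have $\sum_i\tau_i^3\le2$ and $\|u_i\|\le\tau_i$. For $0<p<1$, concavity gives $\operatorname{tr}\Sigma^p\le b^{1-p}(\operatorname{tr}\Sigma)^p$. It follows that $\mathbb E\|a_i\|^2\le\tau_i^2$ and $\mathbb E\|w_j\|^2\le\tau_j^2$. Since these vectors are Gaussian, their third and fourth moments obey the corresponding bounds up to constants.

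By construction,
$$\langle\mathcal T(x,y)[h]-\mathcal T(0,0)[h],Z\rangle=2\sqrt b\sum_{i\ne j}\mathbb E\,\Theta'_{ij}[u_i,a_i,w_j].$$
Apply the identity
$$4\Theta'[u,a,w]=\Theta'[u+a,u+a,w]-\Theta'[u-a,u-a,w],$$
and then (8). The expectations of $\alpha_{ij}$ and $\beta_{ji}$ involve only the marginal laws, so we may sum them using (9). The result is at most
$$C\sqrt b\,\Big(\log\Lambda\sum_i\tau_i^3+n^2\Lambda^{-3}\Big)\le C\sqrt b\log\Lambda.\qquad\square$$

### A.2 Terms with $r$ Variables

**Lemma A.2.** *Let $F\in\mathcal S_r$ with $|F|\le1$. Fix $w\in\mathbb R^d$, $\lambda>0$ and $I\subseteq\{1,\dots,d\}$. Put $B_{ij}=\sum_{s,t=\pm1}st\,F(w+s\lambda e_i+t\lambda e_j)$. Then*
$$\sum_j|F(w+\lambda e_j)-F(w-\lambda e_j)|\le4r^2,\qquad\sum_{i,j\in I,\ i\ne j}|B_{ij}|\le Cr^4\sqrt{|I|}.$$

*Proof.* Fix a vector $v$. Add each coordinate of $v$ to $w$ independently with probability $\theta$, and let $p(\theta)$ be the expected value of $F$. Then $p$ is a polynomial of degree at most $r$, bounded by $1$ on $[0,1]$. Markov's inequality $\|p'\|_{[0,1]}\le2r^2\|p\|_{[0,1]}$ gives $|p'(0)|\le2r^2$ and $|p''(0)|\le4r^4$.

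We have $p'(0)=\sum_j(F(w+v_je_j)-F(w))$. Take $v_j=\pm\lambda$, with the sign of $F(w+\lambda e_j)-F(w-\lambda e_j)$. Subtracting the same identity for $-v$ proves the first bound.

Next take $v=\lambda\epsilon$, where $\epsilon$ is a sign vector supported on $I$. Then $p''(0)/2$ is the sum, over unordered pairs, of the mixed second differences of $F$ at $w$. As a function of $\epsilon$, it is a multilinear polynomial of degree at most two, bounded by $2r^4$. Its coefficient of $\epsilon_i\epsilon_j$ is $B_{ij}/4$.

Fix a partition $I=I_1\cup I_2$. Extracting the part that is odd in both groups of signs gives
$$\Big|\sum_{i\in I_1,\,j\in I_2}B_{ij}\epsilon_i\epsilon_j\Big|\le8r^4 .$$
Choose the signs on $I_2$ at random and those on $I_1$ optimally. Khintchine's inequality yields
$$\sum_{i\in I_1}\Big(\sum_{j\in I_2}B_{ij}^2\Big)^{1/2}\le Cr^4 .$$
Apply Cauchy–Schwarz in $j$, and average over all partitions. $\square$

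*Proof of Theorem 2.1 for $\mathcal S_r$.* Let $\|h\|=1$ and $A=D^3g(x)[h]-D^3g(0)[h]$. Fix a nonempty set $I$ and put $\tau=|I|^{1/6}r^{-2/3}$. For distinct $i,j\in I$, define
$$\varphi(s,t,t')=g(x+s\tau h+te_i+t'e_j),\qquad D^{ij}_\lambda=U^s_\lambda U^t_\lambda U^{t'}_\lambda\varphi .$$
We double the scale first in $s$, then in $t$, then in $t'$, using (5) each time.

- The first change is at most $C\tau^3$ times the average of $|B_{ij}|$ over $|s|\le2\lambda$. Here $B_{ij}$ is formed from $F=D^3g[h,h,h]$ at $w=x+s\tau h$. By Lemma A.2, the sum over all pairs is at most $C\tau^3r^4\sqrt{|I|}=Cr^2|I|$.
- The second change is at most $C$ times the average of $|F(w+\lambda e_j)-F(w-\lambda e_j)|$. Here $F=\partial_i^3g$, and the average is over $w=x\pm2\lambda\tau h+te_i$ with $|t|\le2\lambda$. Neither $F$ nor $w$ depends on $j$. By Lemma A.2, the sum over all pairs is at most $Cr^2|I|$.
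- The third change is bounded in the same way, with $i$ and $j$ exchanged.

Consequently,
$$\sum_{i\ne j}|D^{ij}_{2\lambda}-D^{ij}_\lambda|\le Cr^2|I| .$$
At scale $\lambda_0$, the number $D^{ij}_{\lambda_0}$ is within $\lambda_0\Lambda\tau(\tau+2)$ of $\tau(D^3g(x)[h])_{ij}$. At scale $\lambda_1$, replacing $x$ by $0$ changes $D^{ij}_{\lambda_1}$ by at most $\Lambda/\lambda_1$. These errors sum to $O(1)$.

Telescoping at both base points and dividing by $\tau$ gives
$$\sum_{i,j\in I,\ i\ne j}|A_{ij}|\le Cr^{8/3}|I|^{5/6}\log\Lambda .$$
For $\rho$ as in (3), the set $I_t=\{i:\rho_i>t\}$ has at most $\min\{d,t^{-2}\}$ elements. Therefore
$$\sum_{i\ne j}|A_{ij}|\min\{\rho_i,\rho_j\}\le Cr^{8/3}\log\Lambda\int_0^\infty\min\{d,t^{-2}\}^{5/6}\,dt .$$
The integral equals $\frac52d^{1/3}$. $\square$

## B. Proofs for Section 3

### B.1 Proof of Lemma 3.1

We use the matrix deviation inequality [17], specialized to an ellipsoid. Let $G\in\mathbb R^{d\times q}$ have independent standard Gaussian entries, and let $M$ be a fixed matrix. With probability at least $1-2e^{-u^2}$,
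$$\sup_{\|v\|\le1}\Big|\,\|G^\top Mv\|-\sqrt q\,\|Mv\|\,\Big|\le C(\|M\|_F+u\|M\|). \tag{10}$$
We take $u^2=C\ell$. Then all $O(n^2\ell)$ applications below hold simultaneously with probability at least $1-1/(20K)$.

Set $\theta=C_0\sqrt{b\ell/q}$ for a large absolute constant $C_0$. The assumption on $q$ ensures $\theta\le1/8$. Put $\eta=\theta B/\sqrt d$.

**Reducing the Frobenius error.** Start from $\hat A=0$. In each round, let $E=A-\hat A$, draw a fresh $G$, and compute $Y\approx EG$. Put
$$\Gamma_i=Y_iY_i^\top/q+\eta^2I .$$
Replace $\hat A$ by any symmetric $A'$ that satisfies the convex constraints
$$\|A'\|_{\#}\le B,\qquad W_{ij}W_{ij}^\top\preceq\theta^2\Gamma_i\ \text{ for all }i,j,\quad\text{where }W=A'-\hat A-YG^\top/q. \tag{11}$$
If no such matrix exists, keep $\hat A$.

We first check that $A'=A$ is feasible. Let $M$ be the projector onto the sum of the row space of $E_i$ and the $j$th coordinate block. Its rank is at most $2b$, so (10) gives $\|M(GG^\top/q-I)M\|\le\theta/4$. If $Y=EG$ exactly, then for every $a\in\mathbb R^b$,
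$$\|W_{ij}^\top a\|\le\tfrac\theta4\|E_i^\top a\|,\qquad\tfrac12\|E_i^\top a\|\le\|Y_i^\top a\|/\sqrt q\le2\|E_i^\top a\| .$$
We compute $Y$ to an accuracy, depending only on $G,\theta,\eta$, at which
$$\|W_{ij}^\top a\|\le\tfrac\theta2\big(\|Y_i^\top a\|/\sqrt q+\eta\|a\|\big),\qquad\|Y\|_F/\sqrt q\le2\|E\|_F+\theta B .$$
The first inequality implies feasibility. The second gives $\sum_i\operatorname{tr}\Gamma_i\le4e^2$, where $e=\|E\|_F+\theta B$.

Let $E'=A-A'$ be the new error. Both $A$ and $A'$ satisfy (11), so
$$\|E'\|_{\#}\le2B,\qquad E'_{ij}E_{ij}'^\top\preceq4\theta^2\Gamma_i .$$
Thus the off-diagonal blocks of $E'$, divided by $4\theta e$, form a matrix that satisfies (1). We use it as a test matrix for $\|E'\|_{\#}$, and bound the diagonal blocks by their traces:
$$\|E'\|_F^2\le8\theta Be+16\theta^2e^2\le(e/2+8\theta B)^2 .$$
Hence $\|E'\|_F\le\frac12\|E\|_F+9\theta B$. After $O(\ell)$ rounds, $\|E\|_F\le19\theta B$.

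**Reducing the operator error.** Draw another $G$, and compute $Y$ with $\|Y-EG\|\le\theta B$. Let $\Pi$ project onto the range of $Y$. Every unit vector $v$ orthogonal to this range has $\|G^\top Ev\|\le\theta B$. Applying (10) with $M=E$ gives
$$\|E(I-\Pi)\|\le C\sqrt{\ell/q}\;\theta B\le C\ell\sqrt b\,B/q .$$
At most $q$ further products give $E\Pi$ at any prescribed accuracy. We return $\hat A+E\Pi+\Pi E-\Pi E\Pi$, symmetrized. Up to that accuracy, its error is $(I-\Pi)E(I-\Pi)$. $\square$

### B.2 The Start-Up Phase

Let $g(x)=\mathbb Ef(x+\xi/(2d^4))$, where $\xi$ is standard Gaussian. This function is used only in the analysis. It belongs to the same class as $f$, and
$$\|D^3g\|\le1,\qquad\|D^4g\|\le2d^4,\qquad\|\nabla^2g-\nabla^2f\|\le d^{-3}/2 .$$
The second bound follows from Gaussian integration by parts. Theorem 2.1 and Lemma A.1 apply with $\Lambda=2d^4+K$, for which $\log\Lambda=O(\ell)$.

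It is enough to construct $T$ such that
$$\|T[h]-D^3g(0)[h]\|_{\#}\le C\ell\kappa\|h\|\qquad\text{for all }h. \tag{12}$$
Indeed, (4) then follows by integrating $D^3g$ along the segment from $x$ to $y$, and using Theorem 2.1 and (2).

We compute each Hessian below with error at most $d^{-3}/2$. It is then within $d^{-3}$ of the Hessian of $g$. By (2), these errors contribute $O(\|h\|)$ to (12). We may therefore analyze the constructions with exact Hessians of $g$.

**Variants (a) and (b).** For each coordinate $p$, draw $d^3$ independent uniform points of $[0,1]^d$. For each point, take the Hessian with coordinate $p$ set to $1$, minus the Hessian with coordinate $p$ set to $0$. Let $T[e_p]$ be the average of these differences. This costs $O(d^5)$ gradients in total.

The mean of $T$ is $\bar T=\int_{[0,1]^d}D^3g(x)\,dx$, which satisfies (12) by Theorem 2.1. Each sampled difference has Frobenius norm at most $\sqrt d$, so
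$$\mathbb E\sum_p\|(T-\bar T)[e_p]\|_F^2\le1/d .$$
With probability at least $0.95$, this sum is at most $20/d$. In that case (2) gives $\|(T-\bar T)[h]\|_{\#}\le5\|h\|$ for all $h$, and (12) follows.

**Variant (c).** For $i\ne j$, write $H_{ij}(x_i,x_j)$ for the $(i,j)$ block of the Hessian. Consider the $O(\log 2n)$ sets of block indices obtained by fixing one binary digit. For each such set and each $p\le b$, compute the Hessian at the point whose blocks equal $e_p$ on the set and $0$ elsewhere.

For every ordered pair $i\ne j$, one of these sets contains $i$ but not $j$. We thus obtain all matrices $H_{ij}(e_p,0)$ with $O(mb\ell)$ gradients. Define $T[h]=Q+Q^\top$, where $Q_{ii}=0$ and
$$Q_{ij}=\sum_{p\le b}(h_i)_p\big(H_{ij}(e_p,0)-H_{ij}(0,0)\big).$$
Let $h^{(p)}$ keep only the $p$th coordinate of every block of $h$, and let $\mathbf e_p=(e_p,\dots,e_p)$. Then
$$T[h]=\sum_{p\le b}\int_0^1\mathcal T(t\mathbf e_p,0)[h^{(p)}]\,dt .$$
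Lemma A.1 and the inequality $\sum_p\|h^{(p)}\|\le\sqrt b\,\|h\|$ give (12) with $\kappa=b$.

### B.3 Proof of Theorem 3.2

Assume that (4) holds. At step $k$ we have $\|h\|\le k-\pi(k)$, so Lemma 3.1 applies with $B=C\ell\kappa\,(k-\pi(k))$. Both $q$ and $\|A\|_F$ are bounded by polynomials in $d$ and $K$. A product with $A$ costs at most four gradients.

Our choice of $q$ makes the recovery error at most $1/(2\ell)$. Each call uses fresh randomness, so it fails with conditional probability at most $1/(20K)$, even on an adaptive path. Including the start-up, the total failure probability is at most $0.1$.

The chain $k,\pi(k),\pi(\pi(k)),\dots,0$ has at most $\ell$ elements. The errors add along this chain, so $\|H_k-\nabla^2f(z_k)\|\le1$.

Finally, $k-\pi(k)=2^j$ for at most $K/2^j$ indices $k\le K$. Hence $\sum_k(k-\pi(k))\le\ell K$, and the recovery calls cost $O(\ell^5\gamma K)$ gradients in total. Here the constant $C$ in the choice of $q$ must be read as $O(\ell)$: since $B$ contains a factor $\ell$, the exact choice in Algorithm 1 is $q=\lceil C\ell^3\gamma\,(k-\pi(k))\rceil$ with $C$ absolute. This value gives both the error $C\ell\sqrt b\,B/q\le1/(2\ell)$ and the cost $O(\ell\sum_kq)=O(\ell^5\gamma K)$ stated in the theorem. $\square$

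## C. Proofs for Section 4

**Construction.** Fix integers $\nu,\beta\ge1$. The variables are $s\in\mathbb R$ and $y,z\in(\mathbb R^\beta)^\nu$. For a large absolute constant $C_1$, put
$$\lambda=C_1\sqrt\nu,\qquad R=\lceil C_1^2\nu^{2/3}\rceil,\qquad\Phi(y)_i=\frac{y_i}{\sqrt{1+\|y_i\|^2/\lambda^2}} .$$
Let $\psi$ be a fixed smooth function supported in $(-\frac12,\frac12)$, with $\psi(0)=1$. Let $X_1,\dots,X_P$ be independent Haar orthogonal matrices of size $\nu\beta$, where $P=\lfloor K/R\rfloor$. Define
$$f(s,y,z)=2\sum_{p=1}^P\psi(s/R-p)\,\langle\Phi(y),X_p\Phi(z)\rangle .$$

**Smoothness.** We have $\|\Phi\|\le\lambda\sqrt\nu$ and $\|D^j\Phi\|\le C\lambda^{1-j}$ for $j=1,2,3$. Hence the derivatives of $\langle\Phi(y),X_p\Phi(z)\rangle$ of orders $0,1,2,3$ are bounded by constant multiples of
$$\lambda^2\nu,\qquad\lambda\sqrt\nu,\qquad\sqrt\nu,\qquad\sqrt\nu/\lambda .$$
The summands of $f$ have disjoint supports. For large $C_1$, the product rule gives
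$$\|D^3f\|\le C\Big(\frac{\lambda^2\nu}{R^3}+\frac{\lambda\sqrt\nu}{R^2}+\frac{\sqrt\nu}R+\frac{\sqrt\nu}\lambda\Big)\le1 .$$

**Information.** Let the $k$th point of the path be $(k,0,0)$. At $k=pR$, the $(y,z)$ block of the Hessian equals $2X_p$.

Any query involves at most one matrix $X_p$. It can be answered from four products with $X_p$ or $X_p^\top$, and we reveal these products to the algorithm. Fix the algorithm's random seed. If $4Q<P\nu\beta$, then some matrix $X_p$ has been involved in fewer than $\nu\beta$ products by the end of the run. Take the first such $p$.

Condition on all revealed products. They prescribe $X_p$ on a proper subspace. By invariance of Haar measure, applied one query at a time, $X_p$ is a uniformly random isometry from the orthogonal complement of this subspace to the orthogonal complement of its image.

Changing the sign of this unknown part preserves the conditional law. It changes $2X_p$ by a matrix of norm $4$, so the output $H_{pR}$ cannot be within $1$ of both Hessians. The success probability is therefore at most $1/2$. We conclude that
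$$Q\ge\tfrac14\,\nu\beta\lfloor K/R\rfloor\ge c\,\beta\nu^{1/3}K\qquad\text{for }K\ge R .$$

For claim 1, take $\beta=1$ and $\nu=\lfloor(d-1)/2\rfloor$. Every term depends on a triple $(s,y_i,z_j)$, which gives the stated sparsity graph.

For claim 2 with $b\ge3$, take $\nu=1$ and $\beta=\lfloor(b-1)/2\rfloor$, and place all variables in one block. For $b\le2$, use
$$f(s)=\sum_p\epsilon_p\,(s-pR)^2\,\psi(s/R-p),$$
with independent random signs $\epsilon_p$ and a large constant $R$. Then $|f'''|\le1$ and $f''(pR)=2\epsilon_p$. Each query reveals at most one sign, so $Q\ge\lfloor K/R\rfloor$. $\square$

## D. Proofs for Section 5

*Proof of Lemma 5.1.* All points used by Algorithm 2 lie in the unit ball around $x_0$. Put
$$g_k=\nabla f(y_k),\qquad\hat g_k=\nabla f(x_{k-1}+\tfrac12v_{k-1})+\tfrac12H(s_k-v_{k-1}).$$
The assumption on $H$ gives $\|g_k-\hat g_k\|\le\sigma\|s_k-v_{k-1}\|$. For any $u\in\mathcal B$, the optimality conditions for $s_k$ and $v_k$ imply
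$$\langle\hat g_k+\sigma(s_k-v_{k-1}),v_k-s_k\rangle\ge0,\qquad\langle g_k+\sigma(v_k-v_{k-1}),u-v_k\rangle\ge0 .$$
Adding them, we obtain
$$\begin{aligned}\langle g_k,s_k-u\rangle\le{}&\tfrac\sigma2\big(\|v_{k-1}-u\|^2-\|v_k-u\|^2\big)\\&+\langle g_k-\hat g_k,s_k-v_k\rangle-\tfrac\sigma2\big(\|s_k-v_{k-1}\|^2+\|s_k-v_k\|^2\big).\end{aligned}$$
The second line is nonpositive.

Let $\bar g=\frac1J\sum_kg_k$, and let $u$ minimize $\langle\bar g,u\rangle$ over $\mathcal B$. Summation gives
$$\sum_k\langle g_k,s_k\rangle\le-\|\bar g\|+\frac\sigma{2J^2}\le-\|\bar g\|+\frac18 .$$
By the midpoint rule, $f(x_k)-f(x_{k-1})\le\langle g_k,s_k\rangle+\|s_k\|^3/24$. Therefore
$$f(x_J)-f(x_0)\le-\|\bar g\|+\tfrac16 .$$
Expanding the gradient at $\bar y$, we also have
$$\|\bar g-\n…f(\bar y)\|\le\frac1{2J}\sum_k\|y_k-\bar y\|^2\le\frac1{2J}\sum_k\|y_k-x_0\|^2\le\frac12 .$$
If $\|\nabla f(\bar y)\|>1$, then $\|\bar g\|>1/2$, and the decrease is at least $1/3$. $\square$

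*Proof of Theorem 5.2.* Choose one of the three variants, and set $\sigma=\lceil\gamma^{2/3}\rceil$. The function $F(z)=f(\sigma z)/\sigma^3$ belongs to the same class as $f$ and has a $1$-Lipschitz Hessian.

Run Algorithm 1 on $F$ with $K=\lceil(3N+1)/\sigma\rceil$. Let $\sigma z_k$ be the iterate after $k\sigma$ rounds of Algorithm 2. Each round moves by at most $1$, so this is an admissible path. Use $H=\sigma H_k$ for the next $\sigma$ rounds.

If tracking succeeds, then $\|H-\nabla^2f(\sigma z_k)\|\le\sigma$. The unit balls of these rounds lie within distance $\sigma$ of $\sigma z_k$, so Lemma 5.1 applies to each of them. Every round that does not stop decreases $f$ by at least $1/3$. Hence there are at most $3N+1$ rounds, each using $O(\sqrt\sigma)$ gradients.

By Theorem 3.2, the total cost is
$$\tilde O\big(S+\gamma+\gamma N/\sigma+\sqrt\sigma\,N\big)=\tilde O\big(S+\gamma^{1/3}N\big),$$
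where we used $\gamma\le S$. Substituting the three pairs $(S,\gamma)$ completes the proof. $\square$

**Two corrections to the formulas above.** The sketch size in Algorithm 1 is $q=\lceil C\ell^3\gamma\,(k-\pi(k))\rceil$, as computed in Appendix B.3; the exponent $2$ printed in the algorithm should be $3$. In the last display of the proof of Lemma 5.1, the left-hand side is $\|\bar g-\nabla f(\bar y)\|$. No theorem statement is affected.
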